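# Quasi-Polynomial Learning and Dimension Reduction for Recurring Gaussian Regimes with Persistent Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent observations in $\mathbb R^p$ switch at unknown times among $d$ Gaussian regimes, with mean norms at most $\Lambda$ and covariance eigenvalues in $[1/\Lambda,\Lambda]$. With independent labels this is a Gaussian mixture, whose statistical query complexity is $p^{\Omega(d)}$. We show that this barrier disappears once the segments of each regime have average length at least three. For $\varepsilon\le 1/(2d)$, an algorithm using $(p\log\Lambda)^{O(1)}\varepsilon^{-O(\log^5 d)}$ observations and arithmetic operations returns a list that contains every regime of frequency at least $\varepsilon$, up to total variation error $\varepsilon$. At the same cost we obtain an improper estimate of the mixture density and a map into $\mathbb R^d$ that is sufficient for these regimes up to error $\varepsilon$. No separation, linear independence or common covariance is assumed. We also prove that, at quasi-polynomial sample sizes, such a list cannot have polynomial size.

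*Key words and phrases:* Change structure; Clustering; Gaussian mixture; Hidden Markov model; Moment deviation subspace; Sufficient dimension reduction.

## 1. Introduction

This work asks how much of the difficulty of clustering is removed by the order of the observations. Zhu et al. [2022] introduced moment deviation subspaces, spanned by the differences between the moment vectors of the regimes. They estimated them by subtracting a pooled covariance matrix from a Mahalanobis matrix. They noted that the pooled matrix can be estimated directly under change structure, but not in cluster analysis. Their goal was a reduction that loses no information. A moment deviation subspace preserves the locations of moment changes, but it is generally not sufficient, and it does not identify the regimes.

Without order, the problem is hard. For $d$ Gaussians in $\mathbb R^p$ with unrestricted means and covariances, Moitra and Valiant [2010] gave an algorithm that is polynomial for fixed $d$, and Bakshi et al. [2022] obtained dimension dependence $p^{O(d)}$. Diakonikolas et al. [2017] proved a statistical query lower bound of $p^{\Omega(d)}$ when $p$ is large relative to $d$. Diakonikolas et al. [2024] and Gupte et al. [2022] added sum-of-squares and cryptographic evidence. Anderson et al. [2024] avoided this barrier for well-separated components with a common mean or a common covariance. Their bounds contain a triply exponential function of the inverse minimum weight.

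Existing methods that exploit order do not cover the general case. Anandkumar et al. [2012] require linearly independent feature means, and their cost depends on the smallest singular value of the matrix of those means. Kontorovich et al. [2013] begin by learning the unordered mixture. Zhang and Weinberger [2022] and Kaddouri and Ndaoud [2026] obtain precise rates for two-state location models. To our knowledge, no earlier method for short segments and general Gaussian regimes has cost subexponential in $d$.

We give a method whose cost is a fixed polynomial in $p$ times a quasi-polynomial in $d$ and the inverse accuracy. It requires positive lag-one dependence of the labels, which holds when every regime has average segment length greater than two. Thus the number of change points may be proportional to the sample size. A bound on the parameters enters only through its logarithm.

High-order moments reveal only symmetrized products of the covariance matrices, an obstacle emphasized by Anderson et al. [2024]. We show that a Gaussian moment tensor of order about $\log d$ still correlates with a product of its own parameters, and that this weak correlation is enough for descent.

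Several ingredients have precedents:

- Subspace estimation from pairs appears in Anandkumar et al. [2012] and Kong et al. [2020].
- Diakonikolas and Kane [2020] built quasi-polynomial lists from moments of logarithmic order for spherical mixtures.
- Our random contractions follow Barak et al. [2015], and moment descent appears in Li and Liang [2018].
- Gatmiry et al. [2024] maintain warm starts along decreasing noise levels.
- Our pruning is related to the list reduction of Diakonikolas et al. [2018].

Section 2 gives the model, the main theorem and a lower bound. Section 3 describes the iterative algorithm. Section 4 treats density estimation, dimension reduction and clustering, and Section 5 discusses limitations. All proofs are in the Supplementary material.

## 2. Moment deviation subspaces with short segments

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Computation is in exact real arithmetic. Elementary functions and random variates have unit cost, and spectral decompositions have polynomial cost.

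### 2.1 The subspace identification

Let $X_1,\ldots,X_n$ be independent, with
$$X_i\sim P_{J_i},\qquad J_i\in\{1,\ldots,d\},\qquad d\ge2. \tag{2.1}$$
The labels are fixed and unknown. A segment is a maximal run of equal labels. Let $w_j$ be the frequency of label $j$, let $P=\sum_jw_jP_j$, and let $E_j$ denote expectation under $P_j$. Index $n+1$ means index $1$.

**Definition 2.1.** For $0<\rho\le1$, the labels are *$\rho$-persistent* if, for every real function $f$,
$$\sum_{i=1}^n f(J_i)f(J_{i+1})\ge\rho\sum_{i=1}^nf(J_i)^2 .$$

Suppose regime $j$ has $n_j$ observations in $K_j$ segments. Applying $ab\ge-(a^2+b^2)/2$ at each boundary shows that the left side is at least $\sum_j(n_j-2K_j)f(j)^2$. Hence average segment length at least $\ell>2$ in every regime gives $\rho=1-2/\ell$. In particular, length three gives $\rho=1/3$. For random labels, as in a hidden Markov model, our results apply conditionally on any $\rho$-persistent realization.

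A *pair* $(X,X')$ is $(X_i,X_{i+1})$ for a uniformly drawn $i$. For a bounded feature map $\Phi$, set
$$\Delta_\Phi=\tfrac12E\{\Phi(X)\Phi(X')^\top+\Phi(X')\Phi(X)^\top\}.$$
Up to centering and a factor of two, this is the matrix of Zhu et al. [2022] with pooling blocks of length two. Its range lies in the span of the vectors $E_j\Phi$, so
$$\operatorname{rank}\Delta_\Phi\le d,\qquad \Delta_\Phi\succeq\rho\sum_jw_j(E_j\Phi)(E_j\Phi)^\top . \tag{2.2}$$

Among $S$ drawn pairs, two share an observation with probability at most $2S^2/n$. Outside this event they can be coupled to independent pairs. We work with independent pairs and account for this event in the proofs of the theorems.

**Lemma 2.1.** *Let the labels be $\rho$-persistent, and let $\Phi$ be any possibly randomized map into a Euclidean space. Let $M\ge1$ and $\varepsilon,\tau,\delta\in(0,1)$. From $C\{M/(\rho\varepsilon\tau\delta)\}^C$ pairs one can compute a subspace $U$ of dimension at most $d$ such that, with probability at least $1-\delta$,*
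$$\operatorname{dist}(E_j\Phi,U)\le\tau\quad\text{whenever } w_j\ge\varepsilon \text{ and } E_j|\Phi|^2\le M^2 .$$

### 2.2 The regime determination

Fix $0<\varepsilon\le1/(2d)$ and $\Lambda\ge3$. The algorithm is given $d,\rho,\varepsilon$ and $\Lambda$. Call regime $j$ a *target* if $w_j\ge\varepsilon$ and
$$P_j=N(\mu_j,\Sigma_j),\qquad|\mu_j|\le\Lambda,\qquad\Lambda^{-1}I\preceq\Sigma_j\preceq\Lambda I. \tag{2.3}$$
For a sufficiently large universal $C$, put
$$\mathcal N=\Big(\frac{p\log\Lambda}{\rho}\Big)^{C}\varepsilon^{-C\log^5d}.$$

**Theorem 2.1.** *Under model (2.1), suppose the labels are $\rho$-persistent and $n\ge\mathcal N$. Algorithm 1 uses at most $\mathcal N$ operations and returns at most $\varepsilon^{-C\log^5d}$ Gaussian distributions. With probability at least $1-\varepsilon$, every target is within total variation distance $\varepsilon$ of one of them. The other regimes may be arbitrary distributions.*

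**Remark 2.1.** Suppose $\rho^{-1}$ and $\log\Lambda$ are polynomial in $p$. Then the cost is polynomial in $p$ throughout the range $2d\le1/\varepsilon\le\exp\{(\log p)^{1/6}\}$. For independent labels, the statistical query lower bound in this range is superpolynomial as soon as $d\to\infty$.

Without separation, a long list is unavoidable, whatever the computing time.

**Theorem 2.2.** *Let $d$ exceed a universal constant, let $\varepsilon\le1/(2d)$, and let $n\ge60d$ be a multiple of three. Put*
$$L=\lceil\log_2(4n)\rceil,\qquad k=\Big\lfloor\frac{\log d}{3\log(L+1)}\Big\rfloor ,$$
*and assume $2\le k\le p$. Consider the instances of (2.1) in which all regimes satisfy (2.3) with $\Lambda=3$ and all segments have length at least three. Suppose a procedure returns at most $N$ distributions and, on each such instance, approximates every target within total variation distance $\varepsilon$ with probability at least $3/4$. Then*
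$$N\ge\tfrac12\,\varepsilon^{-k(k-1)/4}.$$

**Remark 2.2.** When $n$ is quasi-polynomial in $d$, we have $k\asymp\log d/\log\log d$. The exponent $\log^5d$ in the list size therefore cannot be lowered below order $(\log d/\log\log d)^2$.

## 3. An iterative algorithm for regime identification

### 3.1 The local search

Set $\kappa=2\lceil\log_2d\rceil$. Define polynomials $h_r$ by
$$e^{ax+bx^2/2}=\sum_{r\ge0}h_r(a,b)x^r/r!.$$
For a vector $\mu$ and a symmetric matrix $\Theta$, let $H_r$ be the symmetric tensor with
$$\langle H_r,z^{\otimes r}\rangle=h_r(\mu^\top z,z^\top\Theta z).$$
This is the Gaussian moment tensor, extended to indefinite $\Theta$. For $(\mu,\Theta)\ne0$, put
$$\sigma=|\mu|+(\kappa|\Theta|)^{1/2},\qquad u=\mu/\sigma,\qquad A=\kappa\Theta/\sigma^2 . \tag{3.1}$$
Thus $|u|+|A|^{1/2}=1$.

**Lemma 3.1.** *There is a universal $c_0\in(0,1)$ with the following property. For every $(\mu,\Theta)\neq0$, there are $r\in\{\kappa,\kappa+1\}$ and $0\le s\le r/2$ such that*
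$$|H_r|\ge\Big(\frac{c_0\sigma}{\sqrt\kappa}\Big)^r,\qquad
|\langle H_r,A^{\otimes s}\otimes u^{\otimes(r-2s)}\rangle|\ge\Big(\frac{c_0}{\sqrt\kappa}\Big)^r|H_r| .$$

The next lemma converts such a correlation into a descent direction.

**Lemma 3.2.** *Let $T$ be a unit tensor in a tensor product of $t$ Euclidean spaces. Suppose that $|\langle T,a_1\otimes\cdots\otimes a_t\rangle|\ge\eta^t$, where $|a_i|\le1$ and $0<\eta\le1$. A randomized procedure that sees only $T$, and has cost polynomial in its size, returns an index $i$ and a unit vector $v$ such that $\langle v,a_i\rangle\ge\eta/3$ with probability at least $\exp(-Ct/\eta^2)$.*

The local search has a parameter $R\ge1/\varepsilon$. Put $\eta=c_0^2/(4\kappa)$. Each call to Lemma 2.1 uses fresh pairs, $M=pR^{C_0\kappa}$, $\tau=R^{-C_0\kappa}$ and $\delta=1/4$, where $C_0$ is a large universal constant.

**Dimension reduction step.** Apply Lemma 2.1 to $\Phi(x)=x$ and call the result $V_1$. Apply it to $\Phi(x)=xx^\top-I$. Let $V_2$ be the span of the result and the symmetric matrices with range in $V_1$. Write $\Pi_1,\Pi_2$ for the orthogonal projections onto $V_1,V_2$.

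**Initial value choice.** Set $\nu=0$ and $\Omega=0$. Draw $\bar\sigma$ uniformly from the sequence $2R,R,R/2,\ldots$, ending with its first value below $R^{-3}$.

**Moment step.** Draw $r\in\{\kappa,\kappa+1\}$ and $s\in\{0,\ldots,\lfloor r/2\rfloor\}$ uniformly. With an independent $Y\sim N(0,I)$ for each observation, define
$$Z=x-\nu+\mathrm i(I+\Omega)^{1/2}Y,\qquad
\Phi(x)=\operatorname{Re}\big[\{\Pi_2(ZZ^\top)\}^{\otimes s}\otimes(\Pi_1Z)^{\otimes(r-2s)}\big]. \tag{3.2}$$
Negative eigenvalues receive imaginary square roots, and transposes do not conjugate. Store $\Phi$ in coordinates given by orthonormal bases of $V_1$ and $V_2$. Apply Lemma 2.1, and draw $T$ uniformly from an orthonormal basis of the resulting subspace.

**Descent step.** Obtain $v$ from Lemma 3.2. If $v\in V_1$, add $\eta\bar\sigma v/3$ to $\nu$. If $v\in V_2$, add $\eta\bar\sigma^2v/(3\kappa)$ to $\Omega$. Then halve $\bar\sigma$ with probability $1/2$.

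**Iteration step.** Perform the last two steps while $\bar\sigma\ge R^{-3}$, for at most $C\kappa^2\log R$ rounds. Return $(\nu,\Omega)$.

**Proposition 3.1.** *Let the labels be $\rho$-persistent. One local search uses at most $(p/\rho)^CR^{C\kappa}$ pairs and operations. Suppose that $w_j\ge\varepsilon$ and $P_j=N(\mu_*,I+\Theta_*)$, with $|\mu_*|,|\Theta_*|\le R$. Then, for a universal $C_1$,*
$$\Pr\{|\nu-\mu_*|+|\Omega-\Theta_*|\le R^{-2}\}\ge R^{-C_1\kappa^5}.$$

### 3.2 The continuation and pruning

Applied directly, Proposition 3.1 would need $R$ to depend on $p$ and $\Lambda$. We avoid this by adding Gaussian noise and removing it gradually, while maintaining a short list of reference distributions. Put
$$m=\lceil4/\varepsilon\rceil,\qquad\beta=1/(8m),\qquad R=36\beta^{-4}.$$
The noise variances start at $s_1=p\Lambda^2$. They decrease by the factor $1-1/(2\sqrt p)$ until they are at most $1/(2\sqrt p\Lambda)$, and then take the final value $s_H=0$. There are $H\le C\sqrt p\log(p\Lambda)$ stages.

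**Pruning step.** Greedily select candidates with pairwise affinities $\int\sqrt{G_aG_b}<\beta$, until $m$ are selected or no more can be added. If fewer than $m$ are selected, return them. Otherwise partition $\mathbb R^p$ according to which selected density is largest. Using fresh observations at the current noise level, delete the candidate whose cell has the smallest empirical frequency, and begin the selection again.

**Algorithm 1** (Iterative regime identification).

1. Start with the single reference $N(0,s_1I)$.
2. For $h=1,\ldots,H$, add independent $N(0,s_hI)$ noise to each observation used, and perform steps 3 and 4.
3. For each reference, use coordinates in which it is $N(0,I)$ and run $\lceil R^{C_1\kappa^5}\log(4dH/\varepsilon)\rceil$ independent local searches. At the last stage, omit $H$ from this logarithm. Each output with $I+\Omega\succ0$ gives a candidate $N(\nu,I+\Omega)$, which is mapped back to the original coordinates.
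4. If $h<H$, prune the candidates to obtain the next references. If $h=H$, return all candidates.

## 4. Dimension reduction for changes and clustering

One further application of Lemma 2.1 compresses the list to at most $d$ coordinates.

**Theorem 4.1.** *Under the assumptions of Theorem 2.1, suppose that every regime satisfies (2.3). In at most $\mathcal N$ operations one can compute a Gaussian mixture $\hat P$ with at most $\varepsilon^{-C\log^5d}$ components, and a map $\mathcal T:\mathbb R^p\to\mathbb R^d$ that can be evaluated in at most $\mathcal N$ operations. With probability at least $1-\varepsilon$,*
$$\mathrm{TV}(\hat P,P)\le\varepsilon,\qquad E_P\mathcal T\mathcal T^\top\preceq I,$$
*and every regime with $w_j\ge\varepsilon$ satisfies*
$$\Big\|\frac{dP_j}{dP}-b_j^\top\mathcal T\Big\|_{L^2(P)}\le\varepsilon,\qquad\text{where } b_j=E_j\mathcal T. \tag{4.1}$$

Inequality (4.1) is an approximate factorization criterion. Its consequences concern the laws of observations not used to construct $\mathcal T$. The construction uses at most $\sqrt n$ pairs.

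**Corollary 4.1.** *On the event of Theorem 4.1, the following hold for regimes of frequency at least $\varepsilon$.*

1. *Sufficiency: a single Markov kernel, not depending on $j$, maps the law of $\mathcal T$ under $P_j$ to a law within total variation distance $\varepsilon$ of $P_j$.*
2. *Changes in distribution become changes in mean: $|b_j-b_l|\ge2\,\mathrm{TV}(P_j,P_l)-2\varepsilon$.*
3. *Clustering: if all $d$ frequencies are at least $w\ge\varepsilon$, and $\mathrm{TV}(P_j,P_l)\ge1-\omega$ for $j\ne l$, then*
$$\sum_jw_jE_j|\mathcal T-b_j|^2\le\xi:=2d\varepsilon+d^2\omega/w .$$

**Remark 4.1.** In part 3, suppose $\omega+\varepsilon\le1/2$. The centers are then at least one unit apart, and all but an expected fraction $64\xi$ of reduced observations lie within $1/8$ of their own center. Two such observations share a regime exactly when their distance is below $1/2$.

## 5. Conclusion

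For Gaussian regimes satisfying (2.3), average segment length three replaces the $p^{\Omega(d)}$ statistical query barrier by a cost with a universal power of $p$. Moment deviation subspaces, applied iteratively, yield an approximately sufficient reduction to $d$ coordinates.

The exponents are large, so this is a complexity result and we make no claim about practical performance. The density estimate may have many more than $d$ components. Theorem 2.2 concerns lists only. It remains open whether the conclusions of Theorem 4.1 can be reached in time polynomial in $d$.

## Supplementary material

We use Gaussian hypercontractivity [Janson, 1997, Chapter 5]: a real or complex polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for $q\ge2$.

### S1. Proof of Lemma 2.1

Replace $\Phi$ by $\tilde\Phi=\Phi\mathbf 1\{|\Phi|\le L\}$, where $L=2M^2/\tau$. For each eligible $j$, this changes $E_j\Phi$ by at most $M^2/L=\tau/2$.

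Let $\hat\Delta$ be the empirical version of $\Delta=\Delta_{\tilde\Phi}$ from $S$ pairs. Then $E|\hat\Delta-\Delta|^2\le L^4/S$. The stated sample size therefore gives $\|\hat\Delta-\Delta\|\le e:=\rho\varepsilon\tau^2/8$ with probability at least $1-\delta$.

Let $U$ be spanned by the $d$ leading eigenvectors of $\hat\Delta$, or be the whole space if its dimension is at most $d$. By (2.2) and Weyl's inequality, every unit $v\perp U$ satisfies $v^\top\hat\Delta v\le e$. Hence
$$\rho\varepsilon(v^\top E_j\tilde\Phi)^2\le v^\top\Delta v\le2e .$$
Thus $\operatorname{dist}(E_j\tilde\Phi,U)\le\tau/2$. ∎

### S2. Proof of Lemma 3.1

We first show that, for complex $a,b$ with $\lambda=|a|+(\kappa|b|)^{1/2}>0$,
$$\max_{r\in\{\kappa,\kappa+1\}}|h_r(a,b)|/\lambda^r\ge50^{-\kappa}. \tag{S.1}$$
Since $h_r(xa,x^2b)=x^rh_r(a,b)$, we may take $\lambda=1$. We use the recurrence
$$h_0=1,\qquad h_1=a,\qquad h_{i+1}=ah_i+ibh_{i-1}.$$

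If $\kappa|b|\le|a|^2/4$, then $|a|\ge2/3$. Induction gives $|h_{i+1}|\ge|a||h_i|/2$ for $i\le\kappa$, so $|h_\kappa|\ge3^{-\kappa}$.

Otherwise $\kappa|b|>1/9$. Solving the recurrence for $h_{i-1}$ gives
$$\max(|h_{i-1}|,|h_i|)\le\frac{18\kappa}{i}\max(|h_i|,|h_{i+1}|),\qquad1\le i\le\kappa .$$
The product of these factors is at most $(18e)^\kappa\le50^\kappa$, and $h_0=1$. This proves (S.1).

By homogeneity, now take $\sigma=1$. Let $\zeta$ be a standard complex Gaussian vector, and put $a=\mu^\top\zeta$ and $b=\zeta^\top\Theta\zeta$. Wick's formula gives
$$E|a|^2=|\mu|^2,\qquad E|b|^2=2|\Theta|^2,\qquad E|h_r(a,b)|^2=r!\,|H_r|^2 .$$
Either $|\mu|\ge1/2$ or $\kappa|\Theta|\ge1/4$. By hypercontractivity and the Paley–Zygmund inequality, each of $|a|^2,|b|^2$ is at least a quarter of its mean with probability at least $1/144$. Hence $\Pr(\lambda\ge1/4)\ge1/144$.

By (S.1), some $r\in\{\kappa,\kappa+1\}$ satisfies $r!\,|H_r|^2\ge c^{2r}$. As $r!\le(2\kappa)^r$, we obtain $|H_r|\ge(c_1/\sqrt\kappa)^r$ for a universal $c_1\in(0,1)$.

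Finally,
$$h_r(a,b)=\sum_s\binom r{2s}(2s-1)!!\,b^sa^{r-2s},\qquad(2s-1)!!\le\kappa^s .$$
Because $H_r$ is symmetric,
$$|H_r|^2=\sum_s\binom r{2s}(2s-1)!!\,\langle H_r,\Theta^{\otimes s}\otimes\mu^{\otimes(r-2s)}\rangle
\le2^r\max_s|\langle H_r,A^{\otimes s}\otimes u^{\otimes(r-2s)}\rangle| .$$
Both assertions follow with $c_0=c_1/2$. ∎

### S3. Proof of Lemma 3.2

Draw independent standard Gaussian vectors $g_1,\ldots,g_t$. Set $T_0=T$, and obtain $T_i$ by contracting the first remaining factor of $T_{i-1}$ with $g_i$. These tensors are nonzero almost surely, and $T_t$ is a scalar.

View $T_{i-1}$ as a matrix with rows indexed by that factor, and put
$$\Gamma_i=T_{i-1}T_{i-1}^\top/|T_{i-1}|^2 .$$
This matrix is positive semidefinite with trace one. The procedure chooses $i$ uniformly. It draws $v$ from an eigenbasis of $\Gamma_i$, with probabilities equal to the eigenvalues, and gives it a random sign.

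For the analysis, let $\mathbb Q$ be the law under which the $g_i$ are independent $N(La_i,I)$, where $L=2/\eta$. Then
$$E_{\mathbb Q}(|T_i|^2\mid g_1,\ldots,g_{i-1})=|T_{i-1}|^2(1+L^2a_i^\top\Gamma_ia_i). \tag{S.2}$$
Let $F$ be the event that $a_i^\top\Gamma_ia_i>\eta^2/4$ for some $i$. Since $\Gamma_i$ depends only on $g_1,\ldots,g_{i-1}$, iterating (S.2) gives
$$E_{\mathbb Q}(T_t^2\mathbf 1_{F^c})\le2^t,\qquad E_{\mathbb Q}T_t^2\le e^{tL^2}.$$
Multilinearity gives $|E_{\mathbb Q}T_t|\ge(L\eta)^t=2^t$. Therefore
$$|E_{\mathbb Q}(T_t\mathbf 1_F)|\ge2^t-2^{t/2}\ge1/2,$$
and Cauchy–Schwarz yields $\mathbb Q(F)\ge e^{-tL^2}/4$.

The likelihood ratio of $\mathbb Q$ to the original law has second moment at most $e^{tL^2}$. A second use of Cauchy–Schwarz gives $\Pr(F)\ge e^{-3tL^2}/16$.

On $F$, a suitable index is chosen with probability at least $1/t$. For that index, $\langle v,a_i\rangle^2$ lies in $[0,1]$ and has mean above $\eta^2/4$. It is therefore at least $\eta^2/8$ with probability at least $\eta^2/8$. The sign is correct with probability $1/2$. Multiplying these probabilities proves the lemma. ∎

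### S4. Proof of Proposition 3.1

Throughout, $R\ge2d\ge\max(4,\kappa)$.

*The first reduction.* The two initial feature maps have second moments at most $(pR^C)^2$ under $P_j$. Their means are $\mu_*$ and $\Theta_*+\mu_*\mu_*^\top$. With probability at least $1/2$, therefore,
$$\operatorname{dist}(\mu_*,V_1)\le\tau,\qquad\operatorname{dist}(\Theta_*,V_2)\le3R\tau . \tag{S.3}$$
We have $\dim V_1\le d$ and $\dim V_2\le2d^2$. The features (3.2) thus have at most $(2d)^r\le R^{2\kappa}$ coordinates. This and Lemma 2.1 give the cost bound.

Condition on (S.3). Let $\mu=\mu_*-\nu$ and $\Theta=\Theta_*-\Omega$ be the current residuals, and define $\sigma,u,A$ by (3.1). Initially $\sigma\le2R$.

Call $\bar\sigma$ *correct* if $\sigma<2\bar\sigma$ and either $\bar\sigma\le\sigma$ or $\bar\sigma<R^{-3}$. The initial draw is correct with probability at least $c/\log R$. Consider a round that begins with a correct $\bar\sigma\ge R^{-3}$ and with $\sigma\le2R$.

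*Moments of the features.* The construction of $Z$ gives
$$E_je^{z^\top Z}=\exp(z^\top\mu+z^\top\Theta z/2).$$
Hence $E_j\Phi=\Pi H_r$, where $\Pi=\Pi_2^{\otimes s}\otimes\Pi_1^{\otimes(r-2s)}$.

Write $Z=\mu+Lg$, with $g$ standard normal in $\mathbb R^{2p}$ and $L$ complex. Then $LL^\top=\Theta$. Also $\|L\|^2\le CR^2$, because $|\Omega|\le R+4R^2$. For a unit symmetric matrix $B$, the variable $Z^\top BZ$ has mean $\mu^\top B\mu+\langle B,\Theta\rangle$ and variance at most $4|\mu|^2\|L\|^2+2\|L\|^4$. Its $L^2$ norm is thus at most $CR^2$. The same bound holds for unit linear forms in $Z$.

Each coordinate of $\Phi$ is the real part of a product of at most $r$ such forms. Hölder's inequality and hypercontractivity bound its $L^2$ norm by $(CrR^2)^r$. Thus $E_j|\Phi|^2\le R^{C\kappa}\le M^2$, and Lemma 2.1 applies.

*Finding a direction.* Suppose that $(r,s)$ is as in Lemma 3.1 and that the computed subspace $U$ satisfies $\operatorname{dist}(\Pi H_r,U)\le\tau$. These events jointly have probability at least $c/\kappa$. Put
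$$\gamma=(c_0/\sqrt\kappa)^r,\qquad a=(\Pi_2A)^{\otimes s}\otimes(\Pi_1u)^{\otimes(r-2s)} .$$
Since $\nu\in V_1$, $\Omega\in V_2$ and $\sigma\ge R^{-3}$, (S.3) shows that each projection changes its factor by at most $R^9\tau$. Consequently,
$$(\gamma-rR^9\tau)|H_r|\le|\langle\Pi H_r,a\rangle|\le|H_r|\,|\Pi_Ua|+\tau .$$
By Lemma 3.1, both $\gamma$ and $|H_r|$ are at least $R^{-C\kappa}$, with $C$ independent of $C_0$. For large $C_0$ it follows that $|\Pi_Ua|\ge\gamma/2$.

The tensor $a$ has $t=r-s$ factors, and $t\ge r/2\ge\log_2d$. With probability at least $1/d$, the chosen basis tensor satisfies
$$|\langle T,a\rangle|\ge\frac{\gamma}{2\sqrt d}\ge\Big(\frac{c_0^2}{4\kappa}\Big)^t=\eta^t .$$
Lemma 3.2 then gives $\langle v,u\rangle\ge\eta/3$ or $\langle v,A\rangle\ge\eta/3$, according to the type of $v$, with probability at least $e^{-C\kappa^3}$.

*Progress.* The update subtracts $\lambda v$ from the corresponding normalized residual, where $\eta/12\le\lambda\le\eta/3$. Its squared norm decreases by at least
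$$2\lambda\eta/3-\lambda^2\ge\eta^2/36 .$$
The functions $x^{1/2}$ and $x^{1/4}$ have derivative at least $1/4$ on $(0,1]$. So the new value $\sigma'$ satisfies
$$\tfrac12\le1-\sqrt{\eta/3}\le\sigma'/\sigma\le1-\eta^2/144 .$$
One of $\bar\sigma$ and $\bar\sigma/2$ is therefore correct for $\sigma'$, and it is selected with probability $1/2$.

Each round thus succeeds with conditional probability at least $e^{-C\kappa^3}$. A run of successful rounds stops within $C\kappa^2\log R$ rounds, with $\sigma<2R^{-3}$. Then $|\mu|+|\Theta|\le\sigma+\sigma^2\le R^{-2}$. Such a run has probability at least $R^{-C_1\kappa^5}$. ∎

### S5. Proof of Theorem 2.1

For $G=N(\mu,\Sigma)$ and $G_0=N(\mu_0,\Sigma_0)$, define the affine invariant quantity
$$D(G\mid G_0)=|\Sigma_0^{-1/2}(\mu-\mu_0)|+|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I| .$$
Say that $G$ is *$K$-comparable* to $G_0$ if $D(G\mid G_0)\le K$ and $\Sigma\succeq\Sigma_0/K$. We need three facts. In each proof we take $G_0=N(0,I)$.

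**(a)** If $D(G\mid G_0)\le1/2$, then $D(G_0\mid G)\le2D(G\mid G_0)$ and $\mathrm{TV}(G,G_0)\le D(G\mid G_0)$.

The first bound follows from $\Sigma\succeq I/2$. The second follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

**(b)** If $G$ is $K$-comparable to $G_0$, with $K\ge1$, and $D(G'\mid G)\le1/2$, then $G'$ is $2K$-comparable to $G_0$.

Indeed, $\|\Sigma\|\le1+K$ gives $D(G'\mid G_0)\le K+(1+K)/2$, and $\Sigma'\succeq\Sigma/2$.

**(c)** If $\int\sqrt{GG_0}\ge\beta$, then $G$ is $9\beta^{-4}$-comparable to $G_0$.

Diagonalize $\Sigma$, with eigenvalues $\lambda_i$. Then
$$-4\log\int\sqrt{GG_0}=\sum_i\log\Big\{1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big\}+\sum_i\frac{\mu_i^2}{1+\lambda_i}.$$
It follows that $\max(\lambda_i,\lambda_i^{-1})\le4\beta^{-4}$ and $\sum_i(\lambda_i-1)^2/\lambda_i\le4\beta^{-4}$. Thus $|\Sigma-I|\le4\beta^{-4}$. Also $|\mu|^2\le20\beta^{-4}\log(1/\beta)$, so $|\mu|\le5\beta^{-4}$.

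*The noise path.* Adding noise and applying an affine map preserve model (2.1) and its labels. For a target $j$, put $P_{j,h}=N(\mu_j,\Sigma_j+s_hI)$. The schedule gives
$$D(P_{j,h+1}\mid P_{j,h})=(s_h-s_{h+1})\,|(\Sigma_j+s_hI)^{-1}|\le1/2 . \tag{S.4}$$
We show by induction that each target's $P_{j,h}$ is $R$-comparable to a reference at stage $h$. At the first stage it is $2$-comparable to $N(0,s_1I)$.

*The searches.* Assume the induction hypothesis. By Proposition 3.1, every target is approximated within $R^{-2}$ in the coordinates of its reference, except with probability $\varepsilon/(4H)$. At the last stage the exceptional probability is $\varepsilon/4$.

In these coordinates the target covariance is at least $I/R$. The resulting candidate $\hat G_j$ therefore has $D(\hat G_j\mid P_{j,h})\le1/R$. By (a),
$$\mathrm{TV}(\hat G_j,P_{j,h})\le\varepsilon\le1/4,\qquad D(P_{j,h}\mid\hat G_j)\le1/2 . \tag{S.5}$$

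*The pruning.* If $m$ candidates are selected, the cell $S_a$ of $G_a$ satisfies
$$G_a(S_a^c)\le\sum_{b\ne a}\int\sqrt{G_aG_b}\le1/8 .$$
If $G_a=\hat G_j$, then (S.5) gives $P_{j,h}(S_a)\ge1/2$. This cell has mixture probability at least $\varepsilon/2$.

Use enough observations to estimate all cell probabilities, in all deletions and stages, within $\varepsilon/5$, except with total probability $\varepsilon/4$. By Hoeffding's inequality, the number required is polynomial in $1/\varepsilon$, $H$ and the number of candidates. The smallest empirical frequency is at most $1/m\le\varepsilon/4$, so $\hat G_j$ is never deleted.

The returned selection is maximal. It therefore contains a reference whose affinity with $\hat G_j$ is at least $\beta$. Apply (c), and then apply (b) twice, using (S.5) and (S.4). This shows that $P_{j,h+1}$ is $36\beta^{-4}$-comparable to that reference, completing the induction.

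*Conclusion.* At the last stage, (S.5) gives the required approximation. Since $R\le\varepsilon^{-C}$, the final list has the stated size. The number of operations and the number $S$ of pairs are at most $(p\rho^{-1}\log\Lambda)^C\varepsilon^{-C\kappa^5}$. Enlarge the constant in $\mathcal N$ so that $2S^2/n\le\varepsilon/4$. The four failure probabilities then sum to at most $\varepsilon$. ∎

### S6. Proof of Theorem 2.2

We match moments in low dimension, in the spirit of Regev and Vijayaraghavan [2017], and then rotate. Work in $\mathbb R^k$, and append independent standard normal coordinates if $p>k$.

Let $B=\operatorname{diag}(1,\ldots,k)/(10k^2)$. For an orthogonal matrix $O$, put $G_O=N(0,I+OBO^\top)$. Let $Q$ be the Haar average of $G_O^{\otimes3}$.

There are at most $(L+1)^{3k}\le d$ monomials of degree at most $L$ on $\mathbb R^{3k}$, including the constant. By Carathéodory's theorem, some mixture $\sum_{j=1}^d\pi_jG_{O_j}^{\otimes3}$ matches all these moments of $Q$. Order it so that $\pi_1\ge1/d$. By the invariance of $Q$, every
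$$Q_O=\sum_j\pi_jG_{OO_j}^{\otimes3}$$
has the same moments through degree $L$.

Each $G_O^{\otimes3}$ has covariance $I+\Theta$ with $|\Theta|\le1/4$. Consider its density relative to the standard normal law. The Hermite component of odd degree vanishes, and that of even degree $r$ has $L^2$ norm
$$\frac{|H_r|}{\sqrt{r!}}\le\frac{(r-1)!!\,|\Theta|^{r/2}}{\sqrt{r!}}\le2^{-r}.$$
Moment matching therefore gives $\mathrm{TV}(Q_O,Q)\le2^{-L}$.

Draw $O$ from Haar measure, and generate $n/3$ independent triples from $Q_O$. All segments have length at least three. By Chernoff's bound, regime 1 has frequency at least $1/(2d)$, except with probability $e^{-n/(24d)}\le1/12$. Replacing $Q_O$ by $Q$ changes the law of the data by at most $n2^{-L}/3\le1/12$ in total variation. Thus a list computed from data independent of $O$ approximates $G_{OO_1}$ with probability at least $1/2$.

Now fix any distribution $G$. If $G_O$ and $G_{O'}$ are both within $\varepsilon$ of $G$, one-dimensional projections give
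$$\|OBO^\top-O'BO'^\top\|\le C\varepsilon .$$
The eigenvalue gaps equal $1/(10k^2)$. Corresponding columns of $O$ and $O'$ therefore agree up to sign within $Ck^2\varepsilon$.

Under Haar measure, column $i$ is uniform on a sphere of dimension $k-i$, given its predecessors. The set of $O$ approximated by $G$ thus has measure at most
$$\prod_{i=1}^{k-1}(Ck^2\varepsilon)^{k-i}\le\varepsilon^{k(k-1)/4}.$$
Here we used $k\le\log d$, $\varepsilon\le1/(2d)$ and $d$ large. A union bound over the list gives $N\varepsilon^{k(k-1)/4}\ge1/2$. ∎

### S7. Proof of Theorem 4.1

Apply Theorem 2.1 with accuracy $\varepsilon_1=c\varepsilon^8/d$, for a small $c$. Let $G_1,\ldots,G_N$ be the list. For each regime with $w_j\ge\varepsilon_1$, let $G_{a(j)}$ be its approximation. Choose $a(j)$ arbitrarily for the others.

Every estimate below uses fresh pairs and bounded variables. A number of pairs polynomial in $N/(\rho\varepsilon)$ makes all the stated accuracies hold together, except with probability $\varepsilon/2$. Overlaps between pairs are handled as in S5.

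*The density.* We use greedy mixture fitting, as in Li and Barron [1999]. Set
$$\bar G=N^{-1}\sum_aG_a,\qquad Q_a=(1-\varepsilon_1)G_a+\varepsilon_1\bar G,\qquad K=N/\varepsilon_1 .$$
Every mixture $\hat P$ of the $Q_a$ satisfies $Q_a/\hat P\le K$.

Start from $\hat P=\bar G$, and estimate each $E_P(Q_a/\hat P)$ within $\varepsilon_1$. If an estimate exceeds $1+2\varepsilon_1$, replace $\hat P$ by $(1-\lambda)\hat P+\lambda Q_a$, with $\lambda=\varepsilon_1/(2K^2)$, and repeat.

Each update increases $E_P\log(\hat P/\bar G)$ by at least $\lambda\varepsilon_1-\lambda^2K^2=\varepsilon_1^2/(4K^2)$. This quantity starts at zero and never exceeds $\log N$. After polynomially many updates the procedure stops, and then
$$E_P(Q_a/\hat P)\le1+3\varepsilon_1\quad\text{for all }a .$$

The mixture $\tilde P=\sum_jw_jQ_{a(j)}$ has $\mathrm{TV}(\tilde P,P)\le3d\varepsilon_1$. With $y=\hat P/\tilde P$, it follows that
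$$E_{\tilde P}\min(1/y,3)\le1+12d\varepsilon_1 .$$
Now $\min(1/y,3)\ge2-y+(1-y)_+^2$ and $E_{\tilde P}y=1$. Hence
$$\mathrm{TV}(\hat P,\tilde P)^2\le E_{\tilde P}(1-y)_+^2\le12d\varepsilon_1 .$$
Thus $\mathrm{TV}(\hat P,P)\le\varepsilon_2:=7\sqrt{d\varepsilon_1}$. We choose $c$ so that $\varepsilon_2\le\varepsilon^4/96$.

*The features.* Put $\phi_a=\min(G_a/\hat P,1/\varepsilon)$. For $w_j\ge\varepsilon$, the ratio $r_j=P_j/P$ is at most $1/\varepsilon$, so
$$\int|\phi_{a(j)}-r_j|\,\hat P\le\int|G_{a(j)}-r_j\hat P|\le2\varepsilon_1+2\varepsilon_2/\varepsilon .$$
Replacing $\hat P$ by $P$ on the left adds at most $2\varepsilon_2/\varepsilon$. Therefore
$$\|\phi_{a(j)}-r_j\|_{L^2(P)}^2\le6\varepsilon_2/\varepsilon^2\le\varepsilon^2/16 . \tag{S.6}$$

*The reduction.* Let $\Gamma=E_P\phi\phi^\top$ and $\alpha=\varepsilon^2/48$. Estimate $\Gamma$ within $\alpha$ in operator norm and add $2\alpha I$. The resulting matrix $\hat\Gamma$ satisfies
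$$\Gamma+\alpha I\preceq\hat\Gamma\preceq\Gamma+3\alpha I .$$
Put $\Psi=\hat\Gamma^{-1/2}\phi$. The operator $\mathcal Av=v^\top\Psi$, from $\mathbb R^N$ to $L^2(P)$, is a contraction.

For $v_j=\hat\Gamma^{1/2}e_{a(j)}$ we have $\mathcal Av_j=\phi_{a(j)}$ and $v_j^\top(I-\mathcal A^*\mathcal A)v_j\le3\alpha$. Since $0\preceq I-\mathcal A^*\mathcal A\preceq I$,
$$|v_j-\mathcal A^*\phi_{a(j)}|\le\sqrt{3\alpha}=\varepsilon/4 .$$
Also $E_j\Psi=\mathcal A^*r_j$. By (S.6), $|E_j\Psi-v_j|\le\varepsilon/2$.

We have $E_j|\Psi|^2\le N/\varepsilon$. Apply Lemma 2.1 to $\Psi$ with accuracy $\varepsilon/4$, and let $B$ be an orthonormal basis matrix of the resulting subspace. Define $\mathcal T=B^\top\Psi$, padded with zeros if necessary. Then $E_P\mathcal T\mathcal T^\top\preceq I$, and
$$\|b_j^\top\mathcal T-r_j\|_{L^2(P)}\le|BB^\top E_j\Psi-v_j|+\|\phi_{a(j)}-r_j\|_{L^2(P)}\le\varepsilon .$$
This proves (4.1). ∎

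### S8. Proof of Corollary 4.1

Function norms below are in $L^2(P)$.

For part 1, use the conditional law of $X$ given $\mathcal T(X)$ under $P$ as the kernel. Its output under regime $j$ has density $E_P(r_j\mid\mathcal T)$ relative to $P$. Conditional expectation is an orthogonal projection, so (4.1) gives $\|r_j-E_P(r_j\mid\mathcal T)\|\le\varepsilon$.For part 2, $E_P\mathcal T\mathcal T^\top\preceq I$ implies
$$|b_j-b_l|\ge\|(b_j-b_l)^\top\mathcal T\|\ge\|r_j-r_l\|-2\varepsilon\ge2\,\mathrm{TV}(P_j,P_l)-2\varepsilon .$$

For part 3, similarly $|b_j|\ge\|r_j\|-\varepsilon$. Since $1\le\|r_j\|\le1/w_j$, this gives $w_j|b_j|^2\ge w_j\|r_j\|^2-2\varepsilon$. Moreover,
$$1-w_j\|r_j\|^2=\sum_{l\ne j}\int\frac{w_lP_jP_l}{P}\le\frac1w\sum_{l\ne j}\int\min(P_j,P_l)\le\frac{d\omega}{w}.$$
Therefore
$$\sum_jw_jE_j|\mathcal T-b_j|^2=E_P|\mathcal T|^2-\sum_jw_j|b_j|^2\le2d\varepsilon+d^2\omega/w. \qquad ∎$$

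## References

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438, 2024.

A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, and S. S. Vempala. Robustly learning mixtures of k arbitrary Gaussians. *STOC*, 2022.

B. Barak, J. A. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

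I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

A. Kontorovich, B. Nadler, and R. Weiss. On learning parametric-output HMMs. *ICML*, 2013.

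J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.

Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

Y. Zhang and N. Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455, 2022.

X. Zhu, L. Yu, J. Huang, J. Liu, and L. Zhu. Moment deviation subspaces of dimension reduction for high-dimensional data with change structure. *Statistica Sinica*, preprint SS-2022-0384, doi:10.5705/ss.202022.0384, 2022.
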